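# The Exact Price of Persistent Inversion Faults in Noisy Bayesian Active Diagnosis

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many sensing actions it takes to make up for persistent sensor faults in noisy active diagnosis. Each of $m$ binary sensors may be permanently inverted, each reading is flipped independently with probability $p$, and one action has a known nominal outcome. Without noise, one extra action cancels the faults. With noise, we show that the budget needed to match $T$ fault-free actions, on every instance and for every reward, is $c(p)T+O(\log 2m)$, where $c(p)=2\ln(2p)/\ln(4p(1-p))$. This factor exceeds 2 at every positive noise level and diverges as $p\to1/2$. The lower bound comes from the task of ruling out a single state. The upper bound comes from a wrapper that supplies any policy with exactly fault-free statistics. When the number of sensors is unrestricted, a constant factor still suffices, and at least $\max\{4,c(p)\}$ is needed even to identify the state with constant probability.**

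## I. Introduction

A system that diagnoses itself must do so through sensors that can also be wrong. Some errors are drawn afresh at each reading and can be averaged out. Others, such as a reversed connection, affect every reading in the same way. A designer who has sized the sensing budget for the first kind needs to know how much larger it must be when the second kind is also possible.

*Related Work.* Yong and Ozay [1] formulated budgeted diagnosis with vector-valued observations subject to both persistent faults and non-persistent noise. They compare greedy and optimal policies on the same faulty system. Their analysis uses a weak adaptive submodularity bound from [2], which Fujii and Sakaue [3] later showed can fail. Policies with guarantees are known for non-persistent noise [4], [5] and for persistent noise [6]. We know of no work that determines the budget at which a faulty system catches up with a fault-free one.

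The usual remedy for an unknown polarity is calibration with known inputs, as in pilot-based communication [7], but it leaves a residual error. Exact comparison for all rewards is the subject of Blackwell's theory [8]. Large-sample versions are known for independent repetitions over a fixed state set [9], [10]. Here the faults correlate all readings, actions are adaptive, and the state set may grow with the budget. Combining [9] with majority votes gives a factor of at least 4 (Proposition 4), whereas the true factor tends to 2 at low noise.

We borrow two ideas. Goyal, Kindler and Saks [11] turn one very reliable copy of a bit into many independent noisy copies, and our correction step extends that inversion. Our lower bound estimates a Doeblin coefficient [12], whose connection with excluding a hypothesis is known [13].

*Contributions.* We determine the required budget up to an additive term that is independent of $T$ and logarithmic in the number of sensors. The wrapper that attains it deliberately reverses some readings when calibration is inconclusive, and it removes the resulting bias by repeating at most one of the policy's actions. For unrestricted numbers of sensors, we give bounds that meet as the noise vanishes.

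## II. Motivation: Miswired and Noisy Voltage Sensors

In the aircraft electrical system of [1], [14], the health of components is inferred by switching contactors and reading binary voltage sensors. The example in [1] has one sensor that may be inverted (a Type 1 fault) and a different sensor that is noisy.

Suppose that some configuration disconnects the monitored buses from all sources. A single reading in that configuration then exposes the inversion. If the same sensor is both fault-prone and noisy, however, no number of readings settles its polarity. A calibration mistake reverses all later reports together, which independent noise almost never does. Such common-mode errors matter when a decision must fail with very small probability.

## III. Problem Formulation

An *instance* has a finite state set $\mathcal X$, a finite action set $\mathcal V$ and $m$ sensors with nominal readings $\mu_i(v,x)\in\{\pm1\}$. The fault mode $q\in\{\pm1\}^m$ is constant in time, and the prior $\mathbb P[x,q]$ is arbitrary. Action $v_t$ returns
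$$y_{i,t}=q_i\,\mu_i(v_t,x)\,w_{i,t},\qquad i=1,\dots,m.$$
We assume the following.

(A1) The signs $w_{i,t}$ are independent of each other and of $(x,q)$, with $\mathbb P[w_{i,t}=-1]=p\in(0,1/2)$.

(A2) There is a *reference action* $v_0$ with $\mu_i(v_0,x)=1$ for all $i$ and $x$.

Some assumption like (A2) is needed, because two states with opposite nominal readings could otherwise be indistinguishable. We do not consider stuck sensors, which can destroy information outright.

The *fault-free system* has the same $\mathbb P[x]$ and the same noise, with $q=(1,\dots,1)$. A policy with budget $T$ takes at most $T$ actions, adaptively and possibly at random. It then makes a decision $d$ from a finite set and earns a reward $u(x,d)$. Unlike the rewards in [1], such a reward does not depend on the sensor model, so it can be compared across the two systems.

**Problem 1** (Price of Inversion Faults). *Find the least budget $B_m(T)$ with the following property. For every instance with $m$ sensors and every reward, the optimal expected reward with faults and budget $B_m(T)$ is at least the optimal fault-free expected reward with budget $T$.*

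## IV. Preliminaries

Let
$$\theta=1-2p,\qquad \lambda=\frac p{1-p},\qquad b=2\sqrt{p(1-p)},\qquad c=c(p)=\frac{\ln 2p}{\ln b}.$$
Then $b^c=2p$ and $b^{c-1}=\sqrt\lambda$. Since $2p<b^2<1$, we have $c>2$. Moreover, $c\to2$ as $p\to0$, and $c\sim2/\theta$ as $p\to1/2$.

A given string of $n$ noise signs with sum $r$ has probability
$$2^{-n}b^n\lambda^{-r/2}.\tag{1}$$
For odd $k$, let $p_k$ be the error probability of a majority vote over $k$ readings, and let $\theta_k=1-2p_k$. Summing (1) over $r<0$ gives $p_k\le b^k$.

**Definition 1** (Exact Wrapper). *A wrapper receives $T$ action requests one at a time. It answers each with a report in $\{\pm1\}^m$, using actions of the faulty system. It is* exact *if, for every policy and every $(x,q)$, the requests and reports have the same joint law as in the fault-free system with state $x$.*

An exact wrapper that always takes at most $B$ actions proves $B_m(T)\le B$. The next result is used only for Proposition 4. In it, $D_\alpha$ denotes Rényi divergence.

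**Theorem 1** (Large-Sample Dominance [9]). *Let $(P_+,P_-)$ and $(Q_+,Q_-)$ be pairs of positive distributions on finite sets, with $D_\alpha(P_\pm\|P_\mp)>D_\alpha(Q_\pm\|Q_\mp)$ for all $\alpha>0$. Suppose that the two pairs have different maximal likelihood ratios and different minimal likelihood ratios. Then, for all large $N$, a single randomized map sends $P_q^{\otimes N}$ to $Q_q^{\otimes N}$ for both signs $q$.*

## V. The Price of Inversion Faults

### A. Overview

Table I lists the budget factors obtained below. All proofs are in the appendix.

TABLE I: Asymptotic number of actions per fault-free action.

| $p$ | 0.01 | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|---|
| Exact value $c$, when $\log m=o(T)$ | 2.42 | 3.15 | 4.11 | 5.86 | 10.93 |
| Lower bound, unrestricted $m$ | 4 | 4 | 4.11 | 5.86 | 10.93 |
| Upper bound, unrestricted $m$ | 4.01 | 4.24 | 4.91 | 6.93 | 13.29 |

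Our wrapper has three integer parameters, fixed in Appendix B: a calibration length $n\approx(c-1)T$, a threshold $r_0\approx T$, and an odd number $K=O(\log 2T)$.

1. *Calibrate.* Take $v_0$ a total of $n_0=n-K+1$ times. A sensor is *settled* if the sum of its readings has absolute value at least $r_0$. The sign of that sum is then its polarity estimate.

2. *If some sensor is unsettled, hedge.* Take $v_0$ another $K-1$ times. For each unsettled sensor, estimate the polarity by the sign of the sum of all $n$ readings, tossing a fair coin at zero. If this sum has absolute value $r$, mark the first
$$j(r)=\max\{0,\lceil (T-r)/2\rceil\}$$
reports of that sensor for reversal.

3. *If all sensors are settled, correct.* Draw a *plan* from a fixed distribution. A plan marks some of the $mT$ reports for reversal and selects at most one report to be formed from a majority of $K$ readings.

4. *Run the policy.* Take each requested action once, or $K$ times if the plan requires it. Each report is the first reading (or the selected majority) times the polarity estimate, reversed if marked.

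Both branches take at most $n+T$ actions. Hedging makes it unlikely that all reports of a sensor are wrong, whichever polarity is true. The plan distribution is chosen to cancel the effects of hedging and of calibration mistakes exactly.

### B. Theoretical Analysis

*1) The Exact Price:*

**Proposition 1** (Ruling Out One State). *For all $m,T\ge1$, there is an instance in which the fault-free system can name a state other than the true one using $T$ actions, with failure probability $p^T$. With faults, every policy with budget $B$ fails at this task with probability at least $2^{-T}b^B$.*

**Proposition 2** (Exact Simulation). *There is a constant $A(p)$ such that, for all $m,T\ge1$, suitable parameters and a suitable plan distribution make the wrapper exact with at most $cT+A(p)\ln 2m$ actions.*

Since $2^{-T}b^B\le p^T$ is equivalent to $B\ge cT$, we obtain the main result.

**Theorem 2.** *For all $p\in(0,1/2)$ and all $m,T\ge1$,*
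$$c(p)\,T\ \le\ B_m(T)\ \le\ c(p)\,T+A(p)\ln 2m .$$

The wrapper depends only on $(p,m,T)$. Every fixed-budget guarantee for a fault-free policy therefore carries over unchanged to each of the $2^m$ fault modes.

**Remark 1.** Suppose instead that we calibrate by a majority of $n$ readings and then trust the result. All $T$ reports of a sensor are then wrong with probability at least $p_n(1-p)^T$, where $p_n=b^{n+o(n)}$. Bringing this down to $p^T$ takes a total budget of at least $(2c-1-o(1))T$. Hedging thus halves the calibration time.

*2) Arbitrarily Many Sensors:* If rewards lie in $[0,1]$ and a loss of $\varepsilon$ is acceptable, plain calibration needs only $O(\log(m/\varepsilon))$ extra actions. With few sensors, Theorem 2 therefore concerns exponentially small failure probabilities. With many sensors, the price appears at constant probabilities.

**Proposition 3** (State Identification). *For all $T\ge1$ and $\varepsilon>0$, there is an instance in which $T+1$ fault-free actions identify the state with probability at least $1-\varepsilon$. With faults, every policy with budget below $\max\{4,c\}T$ identifies it with probability at most $\varepsilon$.*

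**Proposition 4** (A Budget Independent of $m$). *There are exact wrappers that take $(\bar c+o(1))T$ actions, uniformly in $m$, where*
$$\bar c=\min_{k\ge3\text{ odd}}\left[k+\frac{\ln(1-\theta^2/\theta_k^2)}{\ln(1-\theta^2)}\right].$$

**Theorem 3.** *Let $B_\infty(T)=\sup_mB_m(T)$. Then*
$$\max\{4,c\}\le\liminf_{T\to\infty}\frac{B_\infty(T)}T\le\limsup_{T\to\infty}\frac{B_\infty(T)}T\le\bar c .$$
*Both outer bounds tend to 4 as $p\to0$. Their ratio is at most $\sqrt{\pi/2}+o(1)$ as $p\to1/2$.*

In particular, the dependence on $m$ in Theorem 2 cannot be removed when $c<4$.

*3) Special Cases:* If there is no noise, or if no sensor is both noisy and fault-prone, one reference action reveals $q$ and $T+1$ actions suffice. The multiplicative price thus arises only when the two kinds of error affect the same sensor. It jumps from 1 to more than 2 as soon as $p$ is positive.

## VI. Illustrative Example

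Take the noise level $p=0.2$ and the budget $T=6$ used in [1], so that $b=0.8$. Consider six components with a uniform prior on their 64 joint states. Each component can be tested separately through one shared sensor. The operator must rule out one joint state.

With a correctly wired sensor, the operator tests each component once and rules out the opposite of what was read. This fails with probability $0.2^6=6.4\times10^{-5}$.

Now let both polarities be equally likely. By Proposition 1, doubling the budget leaves a failure probability above $10^{-3}$, and even 24 actions leave one above $7.3\times10^{-5}$. At least 25 actions are needed to recover the performance of six.

## VII. Conclusions

Persistent inversion faults can be removed exactly from a noisy diagnosis problem. For any subexponential number of sensors, doing so multiplies the budget asymptotically by $c(p)$, and no smaller factor works. Ruling out a state, the operation that motivates the rewards in [1], is an extremal task. For unrestricted numbers of sensors, we have determined the factor only in the low-noise limit, and its value at fixed $p$ remains open.

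## References

[1] S.Z. Yong and N. Ozay. Discrete state estimation with persistent sensor faults and non-persistent noise via noisy Bayesian active diagnosis. In *American Control Conference*, 2018.

[2] S.Z. Yong, L. Gao, and N. Ozay. Weak adaptive submodularity and group-based active diagnosis with applications to state estimation with persistent sensor faults. In *American Control Conference*, 2017.

[3] K. Fujii and S. Sakaue. Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio. In *ICML*, 2019.

[4] R.D. Nowak. The geometry of generalized binary search. *IEEE Transactions on Information Theory*, 57(12), 2011.

[5] M. Naghshvar, T. Javidi, and K. Chaudhuri. Bayesian active learning with non-persistent noise. *IEEE Transactions on Information Theory*, 61(7), 2015.

[6] D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. In *Advances in Neural Information Processing Systems*, 2010.

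[7] B. Hassibi and B.M. Hochwald. How much training is needed in multiple-antenna wireless links? *IEEE Transactions on Information Theory*, 49(4), 2003.

[8] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2), 1953.

[9] X. Mu, L. Pomatto, P. Strack, and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 89(1), 2021.

[10] M.U. Farooq, T. Fritz, E. Haapasalo, and M. Tomamichel. Matrix majorization in large samples. *IEEE Transactions on Information Theory*, 70, 2024.

[11] N. Goyal, G. Kindler, and M. Saks. Lower bounds for the noisy broadcast problem. *SIAM Journal on Computing*, 37(6), 2008.

[12] A. Makur and J. Singh. Doeblin coefficients and related measures. *IEEE Transactions on Information Theory*, 70, 2024.

[13] H.K. Mishra, M. Nussbaum, and M.M. Wilde. On the optimal error exponents for classical and quantum antidistinguishability. *Letters in Mathematical Physics*, 114, 2024.

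[14] Q. Maillet, H. Xu, N. Ozay, and R.M. Murray. Dynamic state estimation in distributed aircraft electric control systems via adaptive submodularity. In *IEEE Conference on Decision and Control*, 2013.

## Appendix

### A. Proof of Proposition 1

Let $x\in\{\pm1\}^T$ and $q$ be independent and uniform. Besides $v_0$, there are $T$ actions, and the $t$-th has nominal reading $x_t$ on sensor 1. All other nominal readings are $+1$. The fault-free policy takes each of these $T$ actions and names the negation of the string read by sensor 1. It fails only if all $T$ readings are wrong, which has probability $p^T$.

Now consider a policy for the faulty system, padded to exactly $B$ actions. Condition on its private randomness and on the readings of the other sensors. These are independent of $x$, $q_1$ and the noise of sensor 1. Each string $y\in\{\pm1\}^B$ read by sensor 1 then determines the actions and a decision $d(y)$.

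Given $x$ and $y$, the noise strings required under $q_1=1$ and $q_1=-1$ have opposite sums, say $\pm r$. By (1),
$$\mathbb P[y\mid x]=2^{-B}b^B\,\frac{\lambda^{r/2}+\lambda^{-r/2}}2\ge2^{-B}b^B .$$
The failure probability is therefore $\sum_y2^{-T}\,\mathbb P[y\mid x=d(y)]\ge2^{-T}b^B$. ∎

### B. Proof of Proposition 2

*Parameters.* Let $K$ be the least odd positive integer with $b^K\le p/(2T)$, and put
$$\kappa=\frac{p-p_K}{1-p-p_K}.$$
Then $\lambda(1-\frac1{2T})\le\kappa\le\lambda$, so Bernoulli's inequality gives
$$\kappa^{-j}\le2\lambda^{-j}\qquad(0\le j\le T).\tag{2}$$
Set
$$\eta=\frac1{10m},\qquad r_0=T+\left\lceil\frac{\ln20m}{\ln(1/\lambda)}\right\rceil,\qquad n=\lceil(c-1)T\rceil+\ell,\qquad \ell=\lceil A_0\ln2m\rceil,$$
where $A_0$ depends only on $p$ and is chosen in Lemma 2. The budget $n+T$ then has the stated size.

*Measures on error sets.* A report is *wrong* if it differs from the nominal reading. Let $\Omega=\{1,\dots,m\}\times\{1,\dots,T\}$, and let $a$ be the law of a random subset of $\Omega$ that contains each element independently with probability $p$.

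The set of wrong reports is a function of $q$, the noise and the wrapper's coins. It does not depend on $x$ or on the requested actions. Hence the wrapper is exact if this set has law $a$ for every $q$.

For signed measures on the subsets of a finite set, let $*$ denote convolution under symmetric difference. Let $\delta_S$ be the point mass at $S$, write $\delta=\delta_\emptyset$, and define
$$\|\nu\|=\sum_S|\nu(S)|\,\kappa^{-|S|}.$$
This norm is submultiplicative under $*$ and multiplicative under products over different sensors. In particular,
$$\|\nu^{\otimes m}-\delta\|\le(1+\|\nu-\delta\|)^m-1.\tag{3}$$

The *law of a plan* is the law of its set of wrong reports when all polarity estimates are correct. The first lemma shows that a single majority vote lets us realize reversal distributions with small negative weights.

**Lemma 1.** *If a signed measure $\nu$ on the subsets of $\Omega$ has total mass 1 and $\|\nu-\delta\|\le1$, then $a*\nu$ is a mixture of laws of plans.*

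*Proof.* The measure $a_S=a*\delta_S$ is the law of the plan that reverses $S$ and takes no majority. For a single report, listing the probabilities of being right and wrong, the definition of $\kappa$ gives
$$(1-p,\;p)-\kappa\,(p,\;1-p)=(1-\kappa)\,(1-p_K,\;p_K).$$
Hence, for $\omega\notin S$, the measure $a_S-\kappa a_{S\cup\{\omega\}}$ is $1-\kappa$ times the law of the plan that reverses $S$ and takes a majority at $\omega$.

Enumerate a set $S$, and let $S_i$ consist of its first $i$ elements. Then
$$a-\kappa^{|S|}a_S=\sum_{i=1}^{|S|}\kappa^{i-1}\left(a_{S_{i-1}}-\kappa a_{S_i}\right)$$
is a nonnegative combination of laws of plans.

Split $\nu-\delta=\nu^+-\nu^-$ into positive and negative parts. Then
$$a*\nu=(1-\|\nu^-\|)\,a+\sum_S\nu^+(S)\,a_S+\sum_S\nu^-(S)\,\kappa^{-|S|}\left(a-\kappa^{|S|}a_S\right).$$
All coefficients are nonnegative, and the total mass is 1. ∎

*One sensor.* Define a sensor's *flip set* as the set of times at which the product of three signs is $-1$: its true polarity, its polarity estimate, and its reversal sign from Step 2. Let $G$ be the law of the flip set restricted to the event that the sensor is settled, and let $J$ be its law restricted to the complement. Thus $G+J$ is a probability measure.

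Let $R_s$ be the sum of the sensor's first $s$ noise signs. The observed sum is $q_iR_s$. Its absolute value is $|R_s|$, and its sign equals $q_i$ exactly when $R_s>0$. Since ties are broken by a fair coin, neither $G$ nor $J$ depends on $q$.

**Lemma 2.** *For sufficiently large $A_0=A_0(p)$, we have $n_0\ge1$, $\|J\|\le\eta$ and $\|G-\delta\|\le3\eta$.*

*Proof.* We first bound the probability of being unsettled. With $\beta=\operatorname{artanh}\theta$, we have $c-1=\beta/\ln\cosh\beta$. The function $\beta\tanh\beta-\ln\cosh\beta$ vanishes at zero and has positive derivative for $\beta>0$, so $\theta(c-1)>1$. Fix $\theta'$ with $1/(c-1)<\theta'<\theta$. Then
$$\theta'n_0-r_0\ge\left[(\theta'(c-1)-1)T-\theta'K\right]+\theta'\ell-(r_0-T).$$
Since $K=O(\log 2T)$, both the bracket and $n_0-\ell$ are bounded below by constants that depend only on $p$. For large $A_0$ we therefore have $n_0\ge\ell/2$ and $r_0\le\theta'n_0$. As $\mathbb E R_{n_0}=\theta n_0$, Hoeffding's inequality gives, again for large $A_0$,
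$$\mathbb P[\text{unsettled}]\le e^{-(\theta-\theta')^2n_0/2}\le\eta/2 .$$

Next, $\|J\|$ is the expectation of $\kappa^{-|\text{flip set}|}$ restricted to the unsettled event. Outcomes with an empty flip set contribute at most $\eta/2$. For the other outcomes we drop the restriction and apply the rule of Step 2 to all strings of $n$ noise signs, which can only increase the sum.

Let $f(r)$ be the probability that $n$ fair signs have a sum of absolute value $r$. By (1), the event $|R_n|=r$ occurs together with a correct estimate with probability $\frac12f(r)b^n\lambda^{-r/2}$, and together with a wrong estimate with probability $\frac12f(r)b^n\lambda^{r/2}$.

- With a correct estimate, a nonempty flip set has size $j(r)\le(T-r+1)/2$.
- With a wrong estimate, the flip set has size $T-j(r)\le(T+r)/2$.

By (2), each case contributes at most $f(r)b^n\lambda^{-(T+1)/2}$. Summing over $r$ and using $b^{c-1}=\sqrt\lambda$, we get
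$$\|J\|\le\eta/2+2b^\ell\lambda^{-1/2}\le\eta$$
for large $A_0$.

Finally, $G=g_+\delta+g_-\delta_{\{1,\dots,T\}}$, where $g_\pm=\mathbb P[\pm R_{n_0}\ge r_0]$. By (1), $g_-\le\lambda^{r_0}g_+$, so $g_-\kappa^{-T}\le2\lambda^{r_0-T}\le\eta$. Also $1-g_+=g_-+\mathbb P[\text{unsettled}]\le2\eta$. Hence $\|G-\delta\|\le3\eta$. ∎

*All sensors together.* Since $3\eta<1$, the series $G^{-1}=\sum_{k\ge0}(\delta-G)^{*k}$ converges to a convolution inverse of $G$. It satisfies $\|G^{-1}-\delta\|\le3\eta/(1-3\eta)$ and $\|G^{-1}*J\|\le\eta/(1-3\eta)$. Define
$$\nu=\delta+(G^{-1})^{\otimes m}-(\delta+G^{-1}*J)^{\otimes m}.$$
If $G$ has mass $g$, then $J$ has mass $1-g$ and both products have mass $g^{-m}$. Thus $\nu$ has mass 1. By (3),
$$\|\nu-\delta\|\le\left[(1-3\eta)^{-m}-1\right]+\left[\Big(1+\frac\eta{1-3\eta}\Big)^m-1\right]\le\frac37+e^{1/7}-1<1 .$$
Lemma 1 therefore provides a plan distribution whose mixture law is $a*\nu$. Use it in Step 3.

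The sensors are calibrated independently, and the noise in Step 4 is fresh. On the event that some sensor is unsettled, the set of wrong reports has restricted law
$$a*\left[(G+J)^{\otimes m}-G^{\otimes m}\right].$$
On the event that all sensors are settled, it has restricted law
$$a*\nu*G^{\otimes m}=a*\left[G^{\otimes m}+\delta-(G+J)^{\otimes m}\right].$$
These two measures add up to $a$, so the wrapper is exact. ∎

### C. Proof of Proposition 3

Let $B$ be the largest integer below $\max\{4,c\}T$. We first construct a hard guessing task and then embed it in an identification problem.

*The guessing task.* Take $M$ sensors, with $x\in\{\pm1\}^{M\times T}$ and $q$ independent and uniform. Besides $v_0$, there are $T$ actions, and the $t$-th reads column $t$ of $x$. For $e\in\{\pm1\}^T$, define
$$\phi_0(e)=-\mathbb 1[e=-\mathbf 1],\qquad\phi_t(e)=e_t\quad(1\le t\le T),\qquad\phi_{T+1}(e)=\lambda^{T-1}\mathbb 1[e=\mathbf 1]-\mathbb 1[e=-\mathbf 1].$$
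When $e$ consists of independent noise signs, these functions have means $\bar\phi_0=-p^T$, $\bar\phi_t=\theta$ and $\bar\phi_{T+1}=p^{T-1}\theta>0$.

Call a guess $d\in\{\pm1\}^{M\times T}$ *valid* if
$$\frac1M\sum_i\phi_j(d_ix_i)\ge\bar\phi_j-\gamma\quad\text{for all }j.$$
Here $d_ix_i$ is the entrywise product of the $i$-th rows, and $\gamma>0$ is chosen below, independently of $M$. By the law of large numbers, one fault-free reading of each column gives a valid guess with probability tending to 1 as $M\to\infty$.

*Fixed action sequences.* Fix a sequence of $B$ actions that uses the reference $n$ times and the $t$-th action $k_t$ times. Put
$$Z_{ij}=\max_{d_i}\mathbb E[\phi_j(d_ix_i)\mid\text{readings of sensor }i],\qquad V_j=\mathbb E Z_{ij}.$$
We claim that $V_j<\bar\phi_j$ for some $j$. If $B\ge cT$, then $B<4T$, so at least one of the following cases holds.

- *$B<cT$.* Proposition 1 gives $V_0\le-2^{-T}b^B<\bar\phi_0$.
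- *$n\le T-1$.* Replacing $(x_i,q_i)$ by $(-x_i,-q_i)$ changes only the likelihood of the reference readings, and by a factor of at most $\lambda^{-n}$. The posterior of $x_i=-d_i$ is thus at least $\lambda^{T-1}$ times that of $x_i=d_i$. Hence $V_{T+1}\le0<\bar\phi_{T+1}$.
- *$k_t\le2$ for some $t$.* The signs $q_i,q_ix_{i1},\dots,q_ix_{iT}$ are independent and are observed through separate readings. Hence $V_t$ is the product of the expected absolute posterior means of $q_i$ and of $q_ix_{it}$. The first is below 1. The second is $0$ for $k_t=0$ and $\theta$ for $k_t\in\{1,2\}$. So $V_t<\bar\phi_t$.

There are finitely many sequences, so we can choose $\gamma$ such that each has an index $j$ with $V_j\le\bar\phi_j-3\gamma$.

Given all readings and any private randomness, the rows $x_i$ are independent, and $\phi_j(d_ix_i)$ has conditional mean at most $Z_{ij}$. A valid guess thus requires one of two events. Either the average of the independent variables $Z_{ij}$ is at least $V_j+\gamma$, or the average of the $\phi_j(d_ix_i)$ is at least $\gamma$ above its conditional mean. Since $|\phi_j|\le1$, Chebyshev's inequality bounds the total probability by $2/(M\gamma^2)$, for every guessing rule.

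*Adaptive policies.* Consider the event that a policy follows a given sequence and guesses validly. Its probability is at most that of a valid guess by the rule that always takes this sequence and copies the policy's guess whenever the policy would have followed it. Summing over sequences, every policy with budget $B$ guesses validly with probability at most
$$\xi_M=\frac{2(T+1)^B}{M\gamma^2}.$$

*Identification.* Extend the state to $(x,z)$, with $z$ independent and uniform on $L\ge2/\varepsilon$ values. Add new sensors, with independent uniform polarities, whose nominal reading is $+1$ under all existing actions. For each guess $d$, add an action that submits it. If $d$ is not valid for $x$, all nominal readings of this action are $+1$. If it is valid, the new sensors display $(x,z)$ in a repetition code.

With $M$ large and enough new sensors, $T+1$ fault-free actions identify $(x,z)$ with probability at least $1-\varepsilon$.

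Couple the faulty system with one in which every submission acts as $v_0$. The two runs agree until a valid guess is submitted. In the modified system, this happens with probability at most $B\xi_M$, and all readings are independent of $z$. The identification probability is therefore at most $B\xi_M+1/L\le\varepsilon$ for large $M$. ∎

### D. Proofs of Proposition 4 and Theorem 3

Fix an odd $k\ge3$, and let $\rho=\theta/\theta_k\in(\theta,1)$. Suppose that a randomized map turns the reference readings of sensor $i$ into $T$ independent signs of mean $\rho q_i$, for both values of $q_i$. Report the $t$-th of these signs times the majority of $k$ readings of the $t$-th requested action. The polarity cancels, and the error signs are independent with mean $\rho\theta_k=\theta$. Applying this to each sensor separately gives an exact wrapper.

It remains to count the reference readings. Put $h(\beta)=\ln\cosh\beta$. For a sign of mean $\pm\tanh\beta$, the Rényi divergence in either direction is
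$$D_\alpha(\beta)=\frac{h(|2\alpha-1|\beta)-h(\beta)}{\alpha-1}\quad(\alpha\ne1),\qquad D_1(\beta)=2\beta h'(\beta),$$
and the extreme log-likelihood ratios are $\pm2\beta$.

The function $\beta h'/h$ is decreasing. Indeed, its numerator and denominator vanish at zero, and the ratio of their derivatives, $1+2\beta/\sinh2\beta$, is decreasing. Consequently $h(s\beta)/h(\beta)$ is decreasing in $\beta$ for $s>1$ and nondecreasing for $0\le s<1$. Thus $D_\alpha(\beta)/h(\beta)$ is nonincreasing for every $\alpha>0$. So is $\beta/h(\beta)$, by convexity of $h$.

Take positive integers with
$$\frac{N_1}{N_2}>\frac{h(\operatorname{artanh}\rho)}{h(\operatorname{artanh}\theta)}=\frac{\ln(1-\rho^2)}{\ln(1-\theta^2)}.$$
Since $\rho>\theta$, these monotonicity properties show that $N_1$ reference readings and $N_2$ signs of mean $\rho q_i$ satisfy the hypotheses of Theorem 1. For large $T$, therefore, $N_1\lceil T/N_2\rceil$ reference readings suffice. Letting $N_1/N_2$ approach the displayed ratio and minimizing over $k$ proves Proposition 4.

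The inequalities in Theorem 3 follow from Propositions 3 and 4. For $k=3$ we have $\rho=2/(3-\theta^2)$, so $(1-\rho^2)/(1-\theta^2)\to1$ as $p\to0$. Hence $\bar c\to4$.

As $p\to1/2$, take odd $k\sim\sqrt{\pi/2}\,/\theta$. The standard majority formula
$$\theta_k=\frac{\int_0^\theta(1-s^2)^{(k-1)/2}\,ds}{\int_0^1(1-s^2)^{(k-1)/2}\,ds}$$
gives $\theta_k\sim\theta\sqrt{2k/\pi}$, because $k\theta^2\to0$. Hence $\bar c\le(\sqrt{2\pi}+o(1))/\theta$, while $c\sim2/\theta$. ∎
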